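\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cvD}{\underset{M\to\infty}{\overset{\mathcal{D}}{\longrightarrow}}}

\begin{document}

\title{\textsc{A short proof of the Gaussian limit\\ for dependence patterns with delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
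\maketitle

\begin{abstract}
The delayed coincidence count measures how often $L\geq2$ neurons all fire within a delay $\delta$. For independent homogeneous Poisson spike trains, \citet{CL} determined its Gaussian limit when the firing rates are estimated, with a fully explicit variance. The purpose of this note is to give a shorter, self-contained proof. The longest part of the original argument is the evaluation, region by region, of a family of multiple integrals. We show that on its support each integrand is the square of an affine function of one quantity, the distance over which a window of length $\delta$ can slide while covering given spikes. One elementary volume and Fubini's theorem then give all the integrals, edge effects included. The mean, the variance and the effect of estimating the rates are read from a single orthogonal expansion. The proof also shows that the limit variance is positive, and it covers every delay shorter than the trial.
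\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The activity of a neuron is commonly summarized by the times of its spikes. When several neurons are recorded together, an excess or a lack of nearly simultaneous spikes is evidence that they interact. The Unitary Events method \citep{Grun2002} turns this idea into a test on binned data. Since binning misses the coincidences that straddle two bins, \citet{MTGAUE} worked in continuous time with a delayed coincidence count, and obtained its Gaussian approximation for two Poisson spike trains. Still for two neurons, \citet{Albert} removed the Poisson assumption by resampling. The case of any number of Poisson spike trains is due to \citet{CL}. Their main theorem gives the limit law of the count, centred and normalized with estimated firing rates.

Their proof has three stages. The variance of the count is first expressed through integrals $I(L,k)$. A separate covariance computation, a multivariate central limit theorem and the delta method then account for the estimated rates. Finally the $I(L,k)$, which enter the test statistic, are evaluated. This stage is by far the longest. It uses four regions for an inner integral, three for an outer one, an incomplete beta integral and a simplification by computer algebra. We know of no later simplification. Here this stage is replaced by the identity \eqref{eq:key} and three short integrals, and the first two stages are merged into one expansion.

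Several of our ingredients are known. The expansion is the decomposition of a $U$-statistic into orthogonal terms, a method which goes back to \citet{Hoeffding}. Its Poisson form is in \citet[Lemma 3.5]{RS} and \citet[Lemma 14]{DFRV}. It is especially easy here, because each variable belongs to a different process, and we prove what we need. Our treatment of the estimated rates is the first-order approximation behind the delta method of \citet{MTGAUE} and \citet{CL}. On the geometric side, the closest work is \citet[Theorem 15]{DFRV}, where covariances of simplex counts are computed on a torus in order to avoid edge effects. The coefficient $f(L,k)$ below already appears there. Lemma \ref{lem:sweep} is the classical law of the range of a uniform sample, with its usual proof by singling out the first point. See \citet{Janossy} for an early study of $n$-fold coincidence rates and \citet{MathPages} for a description of the coincidence region as a swept solid. The step that we have not seen elsewhere is to apply this lemma to the \emph{sections} of the coincidence region, and then to integrate over window positions rather than over spike times.

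Section \ref{sec:coinc} defines the count. Section \ref{sec:study} states the results, numbered as in the arXiv version of \citet{CL}, and the test which follows from them. Section \ref{sec:concl} concludes, and the proofs are gathered in Section \ref{sec:proofs}.

\section{Notions of coincidence}
\label{sec:coinc}

Spike trains are modelled by point processes $N_1,\dots,N_n$ on an interval $[a,b]$ of length $T=b-a$. Each process is identified with its counting measure. Fix a subset $\cL\subset\{1,\dots,n\}$ with $L\geq2$ elements and a delay $0<\delta<T$. The \emph{delayed coincidence count} is
\begin{equation}\label{eq:count}
X_\cL=\sum_{(x_1,\dots,x_L)\in\prod_{l\in\cL}N_l}c(x_1,\dots,x_L),
\qquad\text{where}\quad c(x_1,\dots,x_L)=\ind_{\max_i x_i-\min_i x_i\leq\delta}.
\end{equation}

Coincidences can also be described by the windows
\[
W_t=[t,t+\delta],\qquad a\leq t\leq b-\delta .
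\]
Indeed, for $x\in[a,b]^L$,
\begin{equation}\label{eq:window}
c(x)=1\iff x\in W_t^L\ \text{ for some } t\in[a,b-\delta].
\end{equation}
From left to right, take $t=\min(x_1,\dots,x_L,b-\delta)$. The converse is clear. All these windows lie inside $[a,b]$, so the edges of the trial will need no separate treatment.

\section{Study of the delayed coincidence count}
\label{sec:study}

The null hypothesis $\mathcal{H}_0$ is that the processes $N_l$, $l\in\cL$, are independent. The model is that of \citet{CL}.

\begin{assumption}\label{ass:poisson}
Each $N_l$ is a Poisson process.
\end{assumption}

\begin{assumption}\label{ass:homog}
The intensity of $N_l$ on $[a,b]$ is a constant $\lambda_l>0$.
\end{assumption}

For $S\subset\cL$ we write $S^c=\cL\setminus S$ and $\lambda_S=\prod_{l\in S}\lambda_l$. Empty products equal $1$, and integrating over no variable leaves a function unchanged.

\subsection{Asymptotic properties}

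The first two moments of the count involve the integrals
\begin{equation}\label{eq:I}
I(L,k)=\int_{[a,b]^{L-k}}\left(\int_{[a,b]^k}c(x,y)\,dx\right)^2dy,\qquad 0\leq k\leq L.
\end{equation}
Since $c^2=c$, we have $I(L,0)=\int c$ and $I(L,L)=I(L,0)^2$.

\begin{thm}\label{thm:moments}
Under \ref{ass:poisson}, \ref{ass:homog} and $\mathcal{H}_0$,
\[
m_{0,\cL}:=\E[X_\cL]=\lambda_\cL\,I(L,0),\qquad
\Var(X_\cL)=m_{0,\cL}+\sum_{k=1}^{L-1}\Bigg(\sum_{\substack{\cJ\subset\cL\\ \#\cJ=k}}\lambda_\cJ^2\,\lambda_{\cJ^c}\Bigg)I(L,k).
\]
\end{thm}

The next statement makes these moments explicit. We write $u_+=\max(u,0)$.

\begin{prop}\label{prop:I}
Let $0<\delta<T$. For $0\leq k\leq L-1$,
\begin{equation}\label{eq:Iformula}
I(L,k)=f(L,k)\,T\delta^{L+k-1}-h(L,k)\,\delta^{L+k}
+\frac{2k^2\,\delta^{2k-2}\,(2\delta-T)_+^{L-k+2}}{(L-k+1)(L-k+2)},
\end{equation}
where
\begin{align*}
f(L,k)&=\frac{k(k+1)+L(L+1)}{L-k+1},\\
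h(L,k)&=\frac{-k^3+k^2(2+L)+k(5+2L-L^2)+L^3+2L^2-L-2}{(L-k+1)(L-k+2)}.
\end{align*}
In particular $I(L,L)=\big(LT\delta^{L-1}-(L-1)\delta^L\big)^2$.
\end{prop}

\begin{rem}
\citet{CL} define the count for $\delta<T/2$. In that range the last term of \eqref{eq:Iformula} vanishes and we recover their formula. Their Proposition 3.1 is worded for all $\delta<T$ without this term, but its proof uses $\delta<T/2$, and the term is needed for longer delays. For $T=3$ and $\delta=2$, for instance, direct integration gives $I(2,1)=2\int_0^1(y+2)^2dy+9=65/3$, whereas the first two terms give $64/3$. Their theorems are not affected.
\end{rem}

Now suppose that $M$ independent and identically distributed trials are observed, and let a superscript $(i)$ refer to trial $i$. Set
\[
\bar m_\cL=\frac1M\sum_{i=1}^MX_\cL^{(i)},\qquad
\hat\lambda_l=\frac1{MT}\sum_{i=1}^MN_l^{(i)}([a,b]),\qquad
\hat m_{0,\cL}=\hat\lambda_\cL\,I(L,0),
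\]
with $\hat\lambda_S=\prod_{l\in S}\hat\lambda_l$. The main theorem compares the two estimates of the mean.

\begin{thm}[\citealp{CL}]\label{thm:main}
Assume \ref{ass:poisson}, \ref{ass:homog} and $\mathcal{H}_0$.
\begin{itemize}
\item One has
\[
\sqrt M\,(\bar m_\cL-\hat m_{0,\cL})\cvD\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\Var(X_\cL)-\frac{\E[X_\cL]^2}{T}\sum_{l\in\cL}\lambda_l^{-1}.
\]
\item With the estimator
\[
\hat\sigma^2=\hat m_{0,\cL}+\sum_{k=1}^{L-1}\Bigg(\sum_{\substack{\cJ\subset\cL\\ \#\cJ=k}}\hat\lambda_\cJ^2\,\hat\lambda_{\cJ^c}\Bigg)I(L,k)
-\frac{I(L,L)}{T}\,\hat\lambda_\cL^2\sum_{l\in\cL}\hat\lambda_l^{-1},
\]
one has
\[
G_M:=\sqrt M\,\frac{\bar m_\cL-\hat m_{0,\cL}}{\sqrt{\hat\sigma^2}}\cvD\mathcal N(0,1).
\]
\end{itemize}
\end{thm}

The proof also gives $\sigma^2\geq m_{0,\cL}>0$, and $\hat\sigma^2\geq\hat m_{0,\cL}>0$ as soon as every neuron of $\cL$ has fired at least once in the sample. Otherwise we set $G_M=0$.

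\subsection{Independence test}

The GAUE test of \citet{CL}, at level $\alpha\in(0,1)$, rejects $\mathcal H_0$ when $|G_M|$ exceeds the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$. As the limit law has no atom, Theorem \ref{thm:main} gives its calibration.

\begin{cor}
Under \ref{ass:poisson}, \ref{ass:homog} and $\mathcal{H}_0$, the probability of rejection converges to $\alpha$ as $M\to\infty$.
\end{cor}

\section{Conclusion}
\label{sec:concl}

Two facts account for the explicit Gaussian limit. The first is probabilistic: to first order, estimating the rates only centres the one-neuron kernels in the orthogonal expansion of the count. This explains the negative term in $\sigma^2$ and shows that it cannot cancel the variance. The second is geometric: once some spikes are fixed, the positions of the others which complete a coincidence form a cube swept along its diagonal. The volume of this set is affine in the length of the sweep, wherever the fixed spikes lie in the trial. This second fact removes the case analysis.

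\section{Proofs}
\label{sec:proofs}

Sections \ref{sub:moments} and \ref{sub:main} apply to any symmetric Borel function $c:[a,b]^L\to\{0,1\}$, with $X_\cL$ and $I(L,k)$ defined from $c$ as in \eqref{eq:count} and \eqref{eq:I}. They therefore also prove the general versions of both theorems given by \citet{CL}. For the statement on $G_M$ we assume $\int c>0$, since otherwise the ratio is $0/0$.

For $0\leq p\leq L$ and $y\in[a,b]^p$, let
\[
\varphi_p(y)=\int_{[a,b]^{L-p}}c(x,y)\,dx,
\qquad\text{so that}\qquad
\int\varphi_p=\varphi_0=I(L,0),\qquad\int\varphi_p^2=I(L,L-p).
\]

\subsection{Proof of Theorem \ref{thm:moments}}
\label{sub:moments}

Let $\tilde N_l(dx)=N_l(dx)-\lambda_l\,dx$. For $S\subset\cL$ and a bounded Borel function $g$ on $[a,b]^S$, put
\[
Z_S(g)=\int_{[a,b]^S}g(x)\prod_{l\in S}\tilde N_l(dx_l).
\]
This is an ordinary integral against a finite signed measure. Its absolute value is at most the square integrable variable $\|g\|_\infty\prod_{l\in S}(N_l([a,b])+\lambda_lT)$. We claim that
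\begin{equation}\label{eq:orth}
\E\big[Z_S(g)Z_{S'}(g')\big]=
\begin{cases}
\lambda_S\int gg'&\text{if }S=S',\\
0&\text{otherwise.}
\end{cases}
\end{equation}
If $g$ and $g'$ are indicators of products of intervals, the expectation factorizes over the neurons by independence. A neuron in only one of $S$, $S'$ contributes $\E[\tilde N_l(A)]=0$, and a neuron in both contributes $\E[\tilde N_l(A)\tilde N_l(A')]=\lambda_l|A\cap A'|$. This gives \eqref{eq:orth} in that case. Both sides are linear in each function and continuous under bounded pointwise limits, so the monotone class theorem gives the general case.

Now write $X_\cL=\int c\,\prod_{l\in\cL}\big(\lambda_l\,dx_l+\tilde N_l(dx_l)\big)$ and multiply out. By the symmetry of $c$,
\begin{equation}\label{eq:expansion}
X_\cL=\sum_{S\subset\cL}\lambda_{S^c}\,Z_S(\varphi_{\#S}).
\end{equation}
The term $S=\emptyset$ is the constant $\lambda_\cL I(L,0)$. By \eqref{eq:orth}, the other terms are centred and orthogonal, with variances $\lambda_{S^c}^2\lambda_S\,I(L,\#S^c)$. For $S=\cL$ this variance is $m_{0,\cL}$. Summing, with $\cJ=S^c$, proves the theorem.\qed

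\subsection{Proof of Theorem \ref{thm:main}}
\label{sub:main}

The error $e_l=\hat\lambda_l-\lambda_l$ is the average over the trials of $Z_{\{l\}}(1/T)$. It is centred with variance $\lambda_l/(MT)$, hence $e_l=O_{\mathbb P}(M^{-1/2})$ and
\[
\hat m_{0,\cL}=\varphi_0\prod_{l\in\cL}(\lambda_l+e_l)
=m_{0,\cL}+\sum_{l\in\cL}\lambda_{\{l\}^c}\,\varphi_0\,e_l+O_{\mathbb P}(M^{-1}).
\]
Subtract this from the average of \eqref{eq:expansion} over the trials. Up to $O_{\mathbb P}(M^{-1})$, the difference $\bar m_\cL-\hat m_{0,\cL}$ is the average of $M$ independent copies of
\begin{equation}\label{eq:Y}
Y=\sum_{l\in\cL}\lambda_{\{l\}^c}\,Z_{\{l\}}\Big(\varphi_1-\frac{\varphi_0}T\Big)
+\sum_{\#S\geq2}\lambda_{S^c}\,Z_S(\varphi_{\#S}).
\end{equation}
These terms are again centred and orthogonal. Since $\int(\varphi_1-\varphi_0/T)^2=\int\varphi_1^2-\varphi_0^2/T$, comparison with \eqref{eq:expansion} gives
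\[
\Var(Y)=\Var(X_\cL)-\frac{\varphi_0^2}T\sum_{l\in\cL}\lambda_{\{l\}^c}^2\,\lambda_l=\sigma^2 .
\]
The first statement follows from the one-dimensional central limit theorem and Slutsky's lemma.

As $L\geq2$, the term $S=\cL$ is unchanged in \eqref{eq:Y}, so $\sigma^2\geq m_{0,\cL}>0$ for all positive rates. By Theorem \ref{thm:moments} and $I(L,L)=I(L,0)^2$, the variance $\sigma^2$ is a polynomial in the $\lambda_l$, and $\hat\sigma^2$ is the same polynomial in the $\hat\lambda_l$. Thus $\hat\sigma^2\geq\hat m_{0,\cL}>0$ when all the $\hat\lambda_l$ are positive. Since $e_l\to0$ in probability, this event has probability tending to $1$, and $\hat\sigma^2\to\sigma^2$ in probability. Slutsky's lemma gives the second statement.\qed

\subsection{Proof of Proposition \ref{prop:I}}

Here $c$ is the function in \eqref{eq:count}. The integral $I(L,k)$ is invariant under translation of $[a,b]$, and both sides of \eqref{eq:Iformula} are homogeneous of degree $L+k$ in $(T,\delta)$. We may therefore take $a=0$ and $\delta=1$. The windows are then $W_t=[t,t+1]$ for $0\leq t\leq\tau$, where $\tau=T-1$.

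\begin{lem}\label{lem:sweep}
For $q\geq1$ and $u\leq v$, the set $\bigcup_{t\in[u,v]}W_t^q$ has volume $1+q(v-u)$.
\end{lem}

\begin{proof}
The last cube $W_v^q$ has volume $1$. The other points of the union are exactly those whose smallest coordinate $s$ lies in $[u,v)$ and whose remaining coordinates lie in $W_s$. Ties have measure zero, and each of the $q$ choices for the index of the smallest coordinate contributes $\int_u^v|W_s|^{q-1}ds=v-u$.
\end{proof}

Let $p=L-k\geq1$. For $y\in[0,T]^p$, the positions of the windows which cover $y$ form a closed interval, possibly empty:
\[
A(y)=\{t\in[0,\tau]:y\in W_t^p\}=[0,\tau]\cap[\max_iy_i-1,\ \min_iy_i].
\]
Let $\chi(y)=\ind_{A(y)\neq\emptyset}$ and let $\ell(y)=\int_0^\tau\ind_{y\in W_t^p}\,dt$ be the length of $A(y)$. By \eqref{eq:window}, the set of $x\in[0,T]^k$ with $c(x,y)=1$ is $\bigcup_{t\in A(y)}W_t^k$. Lemma \ref{lem:sweep} gives its volume:
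\begin{equation}\label{eq:key}
\varphi_p=\chi+k\ell,\qquad\text{hence}\qquad\varphi_p^2=\chi+2k\ell+k^2\ell^2 .
\end{equation}
For $k=0$ this is just \eqref{eq:window}.

We integrate the three terms over $[0,T]^p$. The function $\chi$ is the indicator of $\bigcup_{t\in[0,\tau]}W_t^p$, so the lemma applies once more. For the other two terms we use Fubini's theorem:
\begin{align*}
\int\chi&=1+p\tau,\\
\int\ell&=\int_0^\tau|W_t|^p\,dt=\tau,\\
\int\ell^2&=\int_0^\tau\!\!\int_0^\tau|W_s\cap W_t|^p\,ds\,dt
=2\int_0^\tau\!\!\int_0^t(1-r)_+^p\,dr\,dt
=\frac{2}{p+1}\left(\tau-\frac{1-(1-\tau)_+^{p+2}}{p+2}\right).
\end{align*}
With $\tau=T-1$, it follows that
\[
I(L,k)=\int\varphi_p^2=fT-h+\frac{2k^2(2-T)_+^{p+2}}{(p+1)(p+2)},
\]
where
\[
f=L+k+\frac{2k^2}{p+1},\qquad h=f-1+\frac{2k^2}{(p+1)(p+2)} .
\]
These are the stated coefficients, because $(p+1)f=L(L+1)+k(k+1)$ and
\begin{align*}
(p+1)(p+2)h&=(L^2+k^2+2k-1)(L+2-k)+2k^2\\
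&=-k^3+k^2(2+L)+k(5+2L-L^2)+L^3+2L^2-L-2 .
\end{align*}
Finally $f=L$ and $h=L-1$ when $k=0$, which gives the value of $I(L,L)=I(L,0)^2$.\qed

\begin{thebibliography}{9}

\bibitem[Albert et~al.(2015)]{Albert}
Albert, M., Bouret, Y., Fromont, M., and Reynaud-Bouret, P. (2015).
Bootstrap and permutation tests of independence for point processes.
\emph{Annals of Statistics}, 43(6):2537--2564. arXiv:1406.1643.

\bibitem[Chevallier and Lalo\"e(2015)]{CL}
Chevallier, J. and Lalo\"e, T. (2015).
Detection of dependence patterns with delay.
\emph{Biometrical Journal}, 57(6):1110--1130. arXiv:1406.0476.

\bibitem[Decreusefond et~al.(2014)]{DFRV}
Decreusefond, L., Ferraz, E., Randriambololona, H., and Vergne, A. (2014).
Simplicial homology of random configurations.
\emph{Advances in Applied Probability}, 46(2):325--347. Statement numbers refer to arXiv:1103.4457.

\bibitem[Gr\"un et~al.(2002)]{Grun2002}
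Gr\"un, S., Diesmann, M., and Aertsen, A. (2002).
Unitary events in multiple single-neuron spiking activity: I. Detection and significance.
\emph{Neural Computation}, 14(1):43--80.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19(3):293--325.

\bibitem[J\'anossy(1944)]{Janossy}
J\'anossy, L. (1944).
Rate of $n$-fold accidental coincidences.
\emph{Nature}, 153:165.

\bibitem[MathPages(n.d.)]{MathPages}
MathPages (n.d.).
The shape of coincidence.
\url{https://www.mathpages.com/home/kmath276.htm}.

\bibitem[Reitzner and Schulte(2013)]{RS}
Reitzner, M. and Schulte, M. (2013).
Central limit theorems for $U$-statistics of Poisson point processes.
\emph{Annals of Probability}, 41(6):3879--3909. arXiv:1104.1039.

\bibitem[Tuleau-Malot et~al.(2014)]{MTGAUE}
Tuleau-Malot, C., Rouis, A., Grammont, F., and Reynaud-Bouret, P. (2014).
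Multiple tests based on a Gaussian approximation of the Unitary Events method with delayed coincidence count.
\emph{Neural Computation}, 26(7):1408--1454.

\end{thebibliography}

\end{document}
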